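# The Limits of Value-Preserving Transformations in Policy Iteration for Decentralized Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration for decentralized POMDPs (DEC-POMDPs) enlarges finite-state controllers by exhaustive backups and relies on value-preserving transformations to shrink them again. We ask how much the best possible transformations could save, given unlimited computation. In the worst case, they save almost nothing. For every discount factor and every $\delta>0$, there is a fixed two-agent problem on which every choice of transformations leaves each agent with at least $E_t^{1-\delta}$ nodes after $t\ge2$ iterations. Here $E_t$ is the doubly exponential size reached with no pruning. The bound allows correlation devices of any size, and it holds although a controller of constant size is optimal from every initial state. We extend it to transformations that sacrifice a little value, and to those that protect only situations reachable from the initial state. Doubly exponential growth is already unavoidable with seven states, two actions and two observations, whereas it is always avoidable for a single agent. The analysis also gives a Bellman residual for the algorithm, whose existence was left open when the algorithm was introduced.

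## 1. Introduction

The decentralized partially observable Markov decision process (DEC-POMDP) models a team whose members share a reward but not their observations. Dynamic programming for this model builds longer policies from shorter ones and discards those that will never be needed (Hansen, Bernstein, & Zilberstein, 2004). Bernstein, Amato, Hansen, and Zilberstein (2009) gave the idea a general form for the infinite horizon. Their policy iteration algorithm alternates *exhaustive backups*, which add nodes to the agents' controllers, with *value-preserving transformations*, which may replace the controllers by any others that dominate them.

They implemented two such transformations, and ran out of memory after two or three iterations. They suggested that pruning all agents simultaneously, or tolerating a small loss, could keep the controllers smaller. Related methods use approximate dominance (Amato, Carlin, & Zilberstein, 2007) or reachability (Szer & Charpillet, 2006; Amato, Dibangoye, & Zilberstein, 2009). The definition of a value-preserving transformation leaves room for much more, since the new controller need not resemble the old one. Is the growth a weakness of the known transformations, or is it forced by the definition?

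Complexity theory does not decide this. Finite-horizon DEC-POMDPs are NEXP-hard to solve or approximate (Bernstein, Givan, Immerman, & Zilberstein, 2002; Rabinovich, Goldman, & Rosenschein, 2003), but those results concern running time on growing problems. We ask about size on one fixed problem, with transformations that may take arbitrarily long to find. We know of no earlier lower bound that covers all transformations.

In this paper, we show that the growth is forced. We first identify a quantity that every value-preserving transformation protects: the controller's value when the agents begin with arbitrary private information. This yields an error bound computed from two successive value functions, answering a question of Bernstein et al. (2009, Section 4.4.1).

We then show what this protection costs. On a seven-state problem, policy iteration must grow doubly exponentially even if it starts from a two-node controller that is optimal for every initial state distribution. On a larger problem, the logarithm of the controller size is within a factor $1-\delta$ of that for brute force. The second construction adapts expanding groups of polynomial maps due to Caprace and Kassabov (2023) and Bartholdi and Kassabov (2023). The group-theoretic methods are theirs, and we prove the two facts we need in the appendices.

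Section 2 describes the model and the algorithm, including a small correction needed when a correlation device is present. Section 3 develops the error bound and treats the single agent case. Section 4 contains the lower bounds, and Section 5 concludes.

## 2. Formal Model of Policy Iteration

We use the framework of Bernstein et al. (2009), with rewards scaled to lie in $[0,1]$.

### 2.1 Decentralized POMDPs and Controllers

A DEC-POMDP has a finite state set $S$ and finitely many agents. Agent $i$ has finite sets $A_i$ of actions and $\Omega_i$ of observations. When the joint action $\vec a$ is taken in state $s$, the team earns $R(s,\vec a)$ and the next state $s'$ is drawn from $T(s,\vec a)$. A joint observation is then drawn from $O(\vec a,s')$, and each agent sees its own component. Rewards are discounted by $\beta\in(0,1)$. Steps are numbered from 0, so the action at step $k$ follows $k$ observations.

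A *controller* $C$ consists of a finite node set $Q_i$ for each agent and a *correlation device*. The device is an autonomous Markov chain on a finite set $Q_c$, visible to all agents. An agent draws its action from a distribution depending on its node and the device node. It draws its next node from a distribution that also depends on its action and observation.

We write $V_C(s,q_c,\vec q)$ for the expected discounted reward from the given state and nodes. We write $N(C)=\min_i|Q_i|$. A lower bound on $N(C)$ thus applies to every agent and does not charge for the device.

The path of the device and the agents' random choices can be sampled in advance, independently of the process. We call conditioning on them *fixing the coins*. With the coins fixed, an agent's action at step $k$ is a function of its starting node and its first $k$ observations.

### 2.2 Backups and Value-Preserving Transformations

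An *exhaustive backup* gives agent $i$ one new node for each action and each map $\Omega_i\to Q_i$. The new node takes that action and then enters the old node assigned to the observation.

Let $C$ and $D$ be controllers. Replacing $C$ by $D$ is a *value-preserving transformation*, written $C\le D$, if each local node and device node of $C$ can be assigned a distribution over the corresponding nodes of $D$ so that

$$V_C(s,q_c,\vec q)\le \mathbb E\,V_D(s,q_c',\vec q\,')\qquad\text{for all } s,q_c,\vec q .$$

The primed nodes are drawn independently from the assigned distributions. The transformation is *$\epsilon$-value-preserving* if the inequality holds with $\epsilon$ added on the right.

Write $\hat C$ for the result of backing up $C$. A *run* of policy iteration is any sequence $C_0,C_1,\dots$ with $\hat C_t\le C_{t+1}$ for all $t$.

### 2.3 Backing Up the Correlation Device

In the original definition, a backup does not change the device. With that convention, some runs fail to converge.

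Take one agent, one state, one observation, and two actions with rewards 1 and 0. Let $D$ have one local node and a device that moves from $c_0$ to an absorbing node $c_1$. The agent takes the rewarded action only under $c_0$, so the best value of $D$ is 1. After a backup, all values are still at most 1, because from step 1 onward the agent is in the old node under $c_1$. Hence $\hat D\le D$, and a run may return to $D$ forever. The optimal value is $1/(1-\beta)$. (The original convergence proof rests on a lemma that is proved only in the absence of a device.)

We therefore let a backup also supply predecessors for the device. For each old device node $q_c$, it adds a node that moves to $q_c$ with probability one, unless such a node exists already. Old local nodes behave arbitrarily under new device nodes. For a one-node device, this is the original algorithm. Lemma 1 below shows that all runs now converge.

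## 3. What Policy Iteration Preserves

In this section, we describe the sense in which policy iteration converges. We then derive an error bound and show that convergence is comparatively cheap for one agent.

### 3.1 Information Structures

An *information structure* $\mu$ is a distribution over $S\times\prod_i\Theta_i$, where the $\Theta_i$ are arbitrary finite sets. It determines the initial state and a *type* $\theta_i$ that is told only to agent $i$. When types are histories, such distributions are the plan-time statistics or occupancy states of Oliehoek (2013) and Dibangoye, Amato, Buffet, and Charpillet (2016).

A *start* of $C$ on $\mu$ consists of a device node and a map $\Theta_i\to Q_i$ for each agent. Let $V_C(\mu)$ be the value of the best start. Let $V^*(\mu)$ be the supremum of the value over deterministic policies in which each agent uses its type and observations. Fixing the coins shows that randomized policies cannot exceed $V^*(\mu)$. Define

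$$\operatorname{gap}(C)=\sup_\mu\,[V^*(\mu)-V_C(\mu)].$$

The gap lies between 0 and $1/(1-\beta)$. It bounds the loss from every initial state distribution, since that is the case of one type per agent.

**Lemma 1** *(a) If $D$ is an $\epsilon$-value-preserving transformation of $C$, then $V_D(\mu)\ge V_C(\mu)-\epsilon$ for all $\mu$. (b) For every $C$, $\operatorname{gap}(\hat C)\le\beta\operatorname{gap}(C)$.*

**Proof:** For (a), take the best start of $C$. Independently replace the device node, and the node of each type, by a sample from its assigned distribution. This is a random start of $D$ with expected value at least $V_C(\mu)-\epsilon$.

For (b), take a deterministic policy for $\mu$, with expected reward $r$ at step 0. Let $\mu'$ be the resulting distribution of the next state and the extended types $(\theta_i,o_i)$. The policy has value at most $r+\beta V^*(\mu')$.

Take the best start of $C$ on $\mu'$. In $\hat C$, start the device at a predecessor of the chosen device node. Start type $\theta_i$ at the new node that takes the policy's first action and, on observing $o_i$, enters the node chosen for $(\theta_i,o_i)$. This start has value $r+\beta V_C(\mu')$, which falls short of the policy's value by at most $\beta\operatorname{gap}(C)$. □

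Every run therefore satisfies

$$\operatorname{gap}(C_t)\le\frac{\beta^t}{1-\beta}. \tag{1}$$

With $\epsilon$-value-preserving transformations, the bound is $(\beta^t+\epsilon)/(1-\beta)$.

Theorems 2 and 3 use no property of a run except (1). They therefore also apply to any value-preserving transformation of the result of $t$ backups in the original sense, because that result contains every policy tree for $t$ steps.

### 3.2 Error Bounds

Define the *residual* of two controllers by $\rho(D,C)=\sup_\mu[V_D(\mu)-V_C(\mu)]$. Although the type sets in this supremum are unbounded, it can be computed from the two value functions by the linear programs in Table 1.

---

Variables: $d$, and $x(q_c,\vec g)$ for each device node $q_c$ of $C$ and each tuple $\vec g$ of maps from the local nodes of $D$ to those of $C$

Objective: Minimize $d$

Improvement constraints:

$$\forall s,\vec q\,'\qquad V_D(s,q_c',\vec q\,')\le d+\sum_{q_c,\vec g}x(q_c,\vec g)\,V_C(s,q_c,\vec g(\vec q\,'))$$

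Probability constraints: $x\ge0$ and $\sum_{q_c,\vec g} x(q_c,\vec g)=1$

---

Table 1: The linear program for a device node $q_c'$ of $D$.

**Theorem 1** *The residual $\rho(D,C)$ is the largest optimal value in Table 1 over the device nodes of $D$. In any run, $\rho_t=\rho(C_{t+1},C_t)$ satisfies*

$$\rho_t\le\operatorname{gap}(C_t)\le\frac{\rho_t}{1-\beta},\qquad \operatorname{gap}(C_{t+1})\le\frac{\beta\rho_t}{1-\beta}.$$

**Proof:** By the minimax theorem, the optimal value of the program is

$$\max_\nu\,[\mathbb E_\nu V_D(s,q_c',\vec q\,')-V_C(\nu)],$$

where $\nu$ ranges over information structures whose types are the local nodes of $D$. The first term is at most $V_D(\nu)$, so this value is at most $\rho(D,C)$.

Conversely, given $\mu$, take the best start of $D$. Let $q_c'$ be its device node, and let $\nu$ be the distribution of the state and the local starting nodes. The first term now equals $V_D(\mu)$. Also $V_C(\nu)\le V_C(\mu)$, because each starting node is a function of the agent's type. This proves the first claim.

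Since $V_{C_{t+1}}\le V^*$, we have $\rho_t\le\operatorname{gap}(C_t)$. The other two bounds follow from $\operatorname{gap}(C_t)\le\rho_t+\operatorname{gap}(C_{t+1})$ and $\operatorname{gap}(C_{t+1})\le\beta\operatorname{gap}(C_t)$. □

The programs have exponentially many variables, but any feasible solutions give valid upper bounds on the gap. The duality argument is the one used to compare experiments (Blackwell, 1953; Le Cam, 1964). It has counterparts for teams (Lehrer, Rosenberg, & Shmaya, 2010) and valued constraints (Thapper & Živný, 2012). Other approaches to the infinite horizon truncate it (Dibangoye, Buffet, & Charpillet, 2014) or limit the number of types (MacDermed & Isbell, 2013).

### 3.3 The Single Agent Case

For comparison with what follows, we record two bounds obtained by standard counting and rounding arguments.

**Proposition 1** *Fix a problem with one agent. (a) Some run has $\exp(O(t^2))$ nodes at iteration $t$. (b) For $0<\gamma<1$, some controller with at most $\lceil 2/(\gamma(1-\beta))\rceil^{|S|}$ nodes has gap at most $\gamma/(1-\beta)$.*

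**Proof:** For (a), begin with one node and no device. After backup $t$, let $W_t(b)$ be the largest value of a node at an unnormalized belief $b$. Keep the old nodes, and one new node for each linear piece of $W_t$ that they do not supply. The deleted nodes have no incoming links, and by the minimax theorem each is dominated by a mixture of the remaining nodes. So this is a run. With $M_{a,o}(s,s')=P(s',o\mid s,a)$, induction gives

$$W_t(b)=\max\Big\{W_0(b),\ \max_a\Big[b\cdot R(\cdot,a)+\beta\sum_oW_{t-1}(bM_{a,o})\Big]\Big\}.$$

Unrolling this formula gives $t$ layers of maxima. On a region where the inputs to a layer are linear, its choices are determined by at most $K=(|A|+1)^2(|A||\Omega|)^t$ hyperplanes. These cut the region into at most $(K+1)^{|S|}$ parts. Hence $W_t$ has at most $(K+1)^{|S|t}$ pieces.

For (b), take a controller with no device and gap at most $\gamma/(2(1-\beta))$. Divide $[0,1/(1-\beta)]^S$ into cubes of side at most $\gamma/2$. Among the nodes whose value vectors lie in one cube, keep one and redirect to it all links into the others. The old values satisfy the new evaluation equations to within $\beta\gamma/2$, so they change by at most $\beta\gamma/(2(1-\beta))$. Moving the starting node costs at most another $\gamma/2$. The total additional loss is at most $\gamma/(2(1-\beta))$. □

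## 4. Lower Bounds on Controller Size

Both parts of Proposition 1 fail for two agents. We first show the mechanism in a small example, and then give a construction that nearly matches brute force. In all of these problems, actions affect only the reward.

### 4.1 A Seven-State Problem

Each agent has actions $\{0,1\}$ and observations $\{0,1\}$. The states are as follows.

- There are four states $\mathit{lag}(b,c)$, for bits $b$ and $c$. From $\mathit{lag}(b,c)$ the process moves to $\mathit{lag}(c,d)$ for a fair bit $d$. Agent 1 then observes $c$, and agent 2 observes $d$.
- There are three absorbing states, $\mathit{same}$, $\mathit{goal}(0)$ and $\mathit{goal}(1)$. In these, both agents observe the same fresh fair bit at each step.

In $\mathit{goal}(a)$, the reward is 1 if agent 2 takes action $a$. In the other states, it is 1 if the two actions agree. All other rewards are 0.

**Theorem 2** *In the seven-state problem, a controller with two nodes per agent is optimal from every initial state distribution. Nevertheless, in every run and for all sufficiently large $t$, the node set of agent 1 in $C_t$ satisfies*

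$$\ln|Q_1|\ \ge\ 2^{t-4}\Big(\frac{1-\beta}{8t}\Big)^{\ln2/\ln(1/\beta)} .$$

**Proof:** Agent 2's observations have the same law in the two goal states. The expected reward at any step is therefore at most 1 minus the probability of the less likely goal state. The agents attain this by always taking the action rewarded in the more likely one. This proves the first claim.

For the second, fix $k\ge1$ and draw a uniformly random function $z:\{0,1\}^k\to\{0,1\}$. Each agent's type consists of $z$ and a bit string of length at most $k$. Independently of $z$, choose one of the following $2k$ tests uniformly. Here $u$ is a uniform string and $b$ a fair bit.

1. For $0\le j<k$: the state is $\mathit{lag}(0,b)$, agent 1 gets $u$ of length $j$, and agent 2 gets $ub$.
2. For $1\le j<k$: the state is $\mathit{same}$, and both agents get $u$ of length $j$.
3. Both agents get $u$ of length $k$, and the state is $\mathit{goal}(z(u))$.

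For an agent with string $u$ and observations $w\in\{0,1\}^k$, define the *intended* action at step $k$ as $z$ applied to the first $k$ bits of $uw$. Intended actions earn reward 1 in every test. In the first kind, this is because agent 1 sees $b$ followed by the bits seen by agent 2.

Now take the best start of a controller $C$ on this information structure, and let $r$ be its expected reward at step $k$. Let $e_{i,j}$ be the probability that agent $i$ departs from its intended action when $z$, a string of length $j$, and the observations are independent and uniform. In every test, each agent's input has exactly such a distribution.

If exactly one agent departs from its intended action in a test of the first two kinds, the reward is 0. The three kinds of tests therefore fail with probabilities at least $e_{1,j}-e_{2,j+1}$, $e_{2,j}-e_{1,j}$ and $e_{2,k}$, respectively. Summing over all tests gives

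$$e_{1,0}\le2k(1-r).$$

With the coins fixed, agent 1 can implement at most $|Q_1|$ functions of $w$ at step $k$. For each of them, the fraction of inputs on which it agrees with $z$ is an average of $2^k$ fair bits. The maximal form of Hoeffding's inequality gives

$$e_{1,0}\ge\tfrac12-\sqrt{\ln|Q_1|/2^{k+1}} .$$

Suppose that $\ln|Q_1|\le2^{k-3}$. Then $1-r\ge1/(8k)$. Taking the intended actions at step $k$, and following $C$ at all other steps, shows that $\operatorname{gap}(C)\ge\beta^k/(8k)$.

For large $t$, the integer $k=t-1-\lfloor\log_{1/\beta}(8t/(1-\beta))\rfloor$ is positive and satisfies $\beta^k/(8k)>\beta^t/(1-\beta)$. By (1), $C_t$ must have $\ln|Q_1|>2^{k-3}$, which implies the stated bound. □

### 4.2 The Scrambled Stream Problem

The chain of $2k$ tests weakens the preceding bound. To remove this loss, we replace the chain by an expander whose edges a fixed problem can check. Expanders defined by finite automata go back to Glasner and Mozes (2005). We need one that also forces almost all functions of the observations to be used.

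#### 4.2.1 Scrambling Maps

Let $p\ge37$ be prime, and let $\mathbb F$ be the field with $p$ elements. Put $\Omega=\mathbb F^3$ and $m=|\Omega|=p^3$.

A *row* is an element of $\mathbb F^\ell$. Rows are added and multiplied entrywise, $\mathbf 1$ is the row of ones, and $Ju=(0,u_1,\dots,u_{\ell-1})$ is the delayed row. Let $\Phi$ consist of the maps

$$\phi(u)=\alpha_0\mathbf 1+\alpha_1u+\alpha_2Ju+\alpha_3u^2,\qquad\alpha_0,\dots,\alpha_3\in\mathbb F .$$

We act on quadruples $(x,y,z,a)$ of rows. The notation $[y\mathrel{+}=f]$ means adding $f$ to row $y$ and leaving the other rows alone. Define three abelian groups, with $\phi\in\Phi$ and $\alpha\in\mathbb F$:

$$H_1=\{[x\mathrel{+}=\phi(y),\ a\mathrel{+}=\alpha y]\},\qquad H_2=\{[y\mathrel{+}=\phi(z)]\},\qquad H_3=\{[z\mathrel{+}=\phi(x)]\}.$$

Let $G_\ell$ be the finite group they generate. The cyclic pattern of quadratic maps follows Caprace and Kassabov (2023). The use of $J$ parallels the degree-one coefficients of Kaufman and Oppenheim (2018).

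Read the columns of $(x,y,z)$ as a string over $\Omega$. No increment depends on $a$, and no output column depends on a later input column. For $1\le k\le\ell$, each $g\in G_\ell$ therefore acts on the first $k$ symbols together with entry $k$ of $a$. We write this action on $\Omega^k\times\mathbb F$ as

$$(w,a)\mapsto(gw,\ a+c_g(w)).$$

Set $c_g=0$ on the empty string. Composition gives

$$c_{hg}(w)=c_g(w)+c_h(gw). \tag{2}$$

A *key* is a list of 13 coefficients specifying $h_i\in H_i$ for $i=1,2,3$. It defines $h=h_1h_2h_3$ for every $\ell$, and we also write $h$ for the key. Under a uniform key, the $h_i$ are independent and uniform. Each factor looks back one position, so $c_h(w)$ and the last symbol of $hw$ depend only on the key and the last four symbols of $w$.

The next two lemmas are proved in the appendices. Means and norms refer to the uniform distribution on $G_\ell$.

**Lemma 2** *Let $(Mf)(\theta)=\mathbb E_hf(h\theta)$ for a uniform key $h$. If $f:G_\ell\to\mathbb R$ has mean zero, then $\|Mf\|\le\sqrt{20/p}\,\|f\|$.*

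**Lemma 3** *For $1\le k\le\ell$, let $\Psi_k$ be the set of functions $\psi:\Omega^k\to\mathbb F$ such that some element of $G_\ell$ acts on $\Omega^k\times\mathbb F$ by $(w,a)\mapsto(w,a+\psi(w))$. Then $\Psi_k$ is a vector space of dimension at least $(1-2/p)m^k$.*

#### 4.2.2 Definition of the Problem

Both agents have action set $\mathbb F$ and observation set $\Omega$.

- A state is a pair $(h,v)$, where $h$ is a key and the *window* $v$ is a string of at most four symbols.
- A transition keeps the key and appends a uniform symbol to the window, dropping the oldest symbol if necessary.
- On entering $(h,v)$, agent 1 observes the last symbol of $v$, and agent 2 observes the last symbol of $hv$.
- The reward in $(h,v)$ is 1 if $a_2-a_1=c_h(v)$, and 0 otherwise.

The problem depends only on $p$. Starting from an empty window, agent 1 sees a uniform string $w$, agent 2 sees $hw$, and their actions should differ by $c_h(w)$.

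From a known state the problem is easy. Agent 1 tracks the state and takes action $-c_h(v)$, while agent 2 takes action 0. A controller with $|S|$ nodes for agent 1 and one node for agent 2 is thus optimal from every initial state.

### 4.3 The Size of the Controllers

Define an information structure $\mu_\ell$ by drawing a key $h$ and an element $\theta\in G_\ell$, independently and uniformly. The state has key $h$ and an empty window. Agent 1 has type $\theta$, and agent 2 has type $h\theta$.

With enough memory, the agents earn reward 1 at every step up to $\ell$. An agent of type $g$ that has observed $w$ takes action $c_g(g^{-1}w)$. By (2), the two actions then have the required difference. The next lemma shows that memory is necessary. Put

$$\eta=\sqrt{20/p}+2/p+\log_p2,$$

which tends to 0 as $p$ grows.

**Lemma 4** *For any start of a controller $C$ on $\mu_\ell$ and any $1\le k\le\ell$, the expected reward at step $k$ is at most $\eta+m^{-k}\log_pN(C)$.*

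**Proof:** Fix the coins. Let $\pi_i^g(w)$ be the action of agent $i$ at step $k$ when it has type $g$ and observes $w$. Define

$$u_i(g,v)=\pi_i^g(gv)-c_g(v),\qquad v\in\Omega^k .$$

If agent 1 observes $w$, then $v=\theta^{-1}w$ is uniform and independent of $(\theta,h)$. By (2), the reward is 1 exactly when $u_1(\theta,v)=u_2(h\theta,v)$.

Fix $v$, and let $\omega_i(a)$ be the fraction of $g\in G_\ell$ with $u_i(g,v)=a$. Apply Lemma 2 to the centered indicator of $u_2(\cdot,v)=a$, and sum over $a$. For either agent $i$, this gives

$$\Pr[u_1(\theta,v)=u_2(h\theta,v)]\le\sum_a\omega_1(a)\omega_2(a)+\sqrt{\tfrac{20}p}\sum_a\sqrt{\omega_1(a)\omega_2(a)}\le\max_a\omega_i(a)+\sqrt{\tfrac{20}p}.$$

Choose $i$ with $|Q_i|=N(C)$, and let $a^*(v)$ attain the maximum. Define $Z_g:\Omega^k\to\mathbb F$ by $Z_g(gv)=a^*(v)+c_g(v)$, so that the graph of $Z_g$ is the image under $g$ of the graph of $a^*$. Let $\operatorname{agr}$ count the inputs on which two functions agree. Averaging over $v$, the expected reward is at most

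$$\sqrt{20/p}+m^{-k}\,\mathbb E_g\operatorname{agr}(\pi_i^g,Z_g), \tag{3}$$

where $g$ is uniform in $G_\ell$.

Multiplying $g$ on the left by an element that adds $\psi\in\Psi_k$ changes $Z_g$ to $Z_g+\psi$. Hence $Z_g$ equals any given function with probability at most $1/|\Psi_k|$. On the other hand, $\pi_i^g$ ranges over at most $N(C)$ functions. For each such function $\pi$, summing over all $Z:\Omega^k\to\mathbb F$ gives $\sum_Zp^{\operatorname{agr}(\pi,Z)}=(2p-1)^{m^k}$. By Jensen's inequality,

$$p^{\mathbb E_g\operatorname{agr}(\pi_i^g,Z_g)}\le\sum_\pi\mathbb E_g\,p^{\operatorname{agr}(\pi,Z_g)}\le\frac{N(C)\,(2p)^{m^k}}{|\Psi_k|}.$$

Lemma 3 now yields $\mathbb E_g\operatorname{agr}(\pi_i^g,Z_g)\le\log_pN(C)+m^k(\log_p2+2/p)$. Substitute this into (3) and average over the coins. □

The steps after $\ell$ contribute at most $\beta^{\ell+1}/(1-\beta)$ to any value. Comparing Lemma 4 with the policy described before it, and letting $\ell\to\infty$, we obtain for every controller

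$$\operatorname{gap}(C)\ \ge\ \sum_{k\ge1}\beta^k\max\Big\{0,\ 1-\eta-\frac{\log_pN(C)}{m^k}\Big\}. \tag{4}$$

Let $E_t$ be the number of nodes per agent after $t$ backups of a one-node controller, with no transformations. Then $E_0=1$ and $E_{t+1}=E_t+pE_t^m\le(p+1)E_t^m$. For $t\ge1$, it follows that

$$m^{t-1}\le\log_pE_t\le\frac{\log_p(p+1)}{1-1/m}\,m^{t-1}. \tag{5}$$

We can now prove the main result.

**Theorem 3** *Let $\beta,\delta\in(0,1)$, and let $p$ be a sufficiently large prime. On the scrambled stream problem, every run of policy iteration, from any initial controller, satisfies*

$$N(C_t)\ge E_t^{\,1-\delta}\qquad\text{for all }t\ge2 .$$

**Proof:** Let $L=\log_pN(C_t)$. Combine (1) with the terms $k\ge t-1$ of (4):

$$\frac{\beta^t}{1-\beta}\ \ge\ \beta^{t-1}\Big(\frac{1-\eta}{1-\beta}-\frac{L}{m^{t-1}(1-\beta/m)}\Big).$$

Rearranging gives $L\ge m^{t-1}(1-\beta/m)\big(1-\eta/(1-\beta)\big)$. When $\eta<1-\beta$, (5) implies

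$$\frac{L}{\log_pE_t}\ \ge\ \frac{(1-1/m)^2}{\log_p(p+1)}\Big(1-\frac{\eta}{1-\beta}\Big).$$

The right side does not depend on $t$ and tends to 1 as $p\to\infty$. □

### 4.4 Weaker Requirements on Transformations

Two natural ways to weaken value preservation are to tolerate a small loss and to ignore situations that cannot occur. We consider them in turn.

#### 4.4.1 Tolerating a Loss

The following result contrasts with Proposition 1(b).

**Theorem 4** *Let $p\ge1009$, $\kappa=\ln m/\ln(1/\beta)$ and $0<\gamma<\beta/2$. In the scrambled stream problem, let $N_\gamma$ be the least number of nodes per agent that permits a gap of at most $\gamma/(1-\beta)$. Then*

$$\frac{(2\gamma)^{-\kappa}}{4m}\ \le\ \log_pN_\gamma\ \le\ 2\gamma^{-\kappa}.$$

**Proof:** For the upper bound, perform $t=\lceil\log_{1/\beta}(1/\gamma)\rceil$ backups, and apply (1) and (5).

For the lower bound, note that $\eta\le1/4$. Let $k\ge1$ be the largest integer with $\beta^k>2\gamma$. If $\log_pN(C)\le m^k/4$, then (4) gives $\operatorname{gap}(C)\ge\beta^k/(2(1-\beta))>\gamma/(1-\beta)$. So $\log_pN_\gamma>m^k/4$. By the choice of $k$, we have $m^{k+1}\ge(2\gamma)^{-\kappa}$. □

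For fixed $p$ and $\beta$, the necessary size is thus $\exp(\Theta(\gamma^{-\kappa}))$. In particular, for small $\epsilon$, policy iteration with $\epsilon$-value-preserving transformations has $\exp(\Omega(\epsilon^{-\kappa}))$ nodes as soon as $\beta^t\le\epsilon$. If instead we fix $\gamma=1/4$ and let $\beta\to1$, the size is doubly exponential in $1/(1-\beta)$. For a single agent, the corresponding size is polynomial in both $1/\gamma$ and $1/(1-\beta)$.

#### 4.4.2 Protecting Only Reachable Situations

One might object that the agents will never find themselves in $\mu_\ell$. Consider a problem with an initial state, in which actions affect only rewards. Call an information structure *reachable* if it is the distribution of the state and the observation histories at some step, conditioned on an event of positive probability that each agent can recognize from its own history.

**Theorem 5** *The scrambled stream problem has a variant with an initial state, and with the same actions and observations, for which the following holds. The bound of Theorem 3 applies to every sequence of controllers such that $V_{C_{t+1}}(\mu)\ge V_{\hat C_t}(\mu)$ for all $t$ and all reachable $\mu$.*

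**Proof:** If $\mu$ is reachable, so is the structure $\mu'$ in the proof of Lemma 1(b). Thus (1) holds with the gap taken over reachable structures. It remains to prove (4) for this restricted gap.

Add a preliminary phase with no rewards. It begins by drawing a uniform hidden key $h$, with an empty window, and proceeds in rounds. At the first step of a round, both agents observe the same command, chosen uniformly from the following three.

- *Symbol:* the next transition and observations are those of the original problem.
- *Label:* at the next step, agent 1 observes a uniform $a\in\mathbb F$, and agent 2 observes $a+c_h(v)$, where $v$ is the window. The window is then emptied.
- *Start:* the window is emptied, and the original problem runs from then on.

Commands and labels can be encoded in $\Omega$, and only finitely many states are added. Let $\nu_n$ be the information structure at the moment *start* is observed, conditioned on this happening in round $n$. It is reachable.

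Given the commands, agent 1's history $\xi$ is a list of labeled strings $(w,a)$, followed by one unlabeled string. It is uniform over the lists of that shape and independent of $h$. For $\ell\ge n$, the group $G_\ell$ acts on these lists entry by entry, and agent 2's history is $h\xi$.

We may write $\xi=\theta\xi_0$, where $\theta\in G_\ell$ and the list $\xi_0$ are uniform and independent. Once the commands and $\xi_0$ are fixed, a start on $\nu_n$ becomes a start on $\mu_\ell$, in which type $g$ uses the node assigned to $g\xi_0$. Since $\ell$ can be arbitrarily large, the bound of Lemma 4 holds for $\nu_n$ at every step $k\ge1$.

With unlimited memory, each agent can find the first labeled string in its history that equals its observations since *start*, and take the label as its action. Because $h$ is a bijection on strings of each length, both agents find the same entry, and they earn reward 1. For each fixed $k$, such an entry exists with probability tending to 1 as $n\to\infty$. Hence $V^*(\nu_n)\to1/(1-\beta)$, and (4) follows. □

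The preliminary phase is long. The theorem therefore does not cover methods that fix the accuracy in advance and ignore everything after a cutoff time.

## 5. Conclusion

Value-preserving transformations make policy iteration converge for every initial distribution of private information at once. This is why the algorithm has a Bellman residual. It is also why no choice of transformations improves substantially on brute force in the worst case. The lower bound covers simultaneous pruning, stochastic controllers and correlation devices of any size. An algorithm with a better worst-case size must protect less, for example by giving less weight to situations that arise only late. Three questions remain.

**Benchmark Problems** Our examples were built to be hard, and their observations are highly correlated. We do not know whether doubly exponential growth is forced in the two agent tiger problem, or whether natural conditions on noise and mixing rule it out.

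**Computing the Residual** Any feasible solutions to the programs in Table 1 certify an error bound. Restricting the maps $\vec g$, or generating them as needed, might give useful stopping rules. We have not tested this.

**Other Representations** Our bounds count controller nodes. They do not apply to implicit descriptions of large sets of policies, such as extensions of the lossless compression of Boularias and Chaib-draa (2008). It is open whether such a description can support both backups and an efficiently computable residual.

## Appendix A. Proof of Lemma 2

We use the method of angles between subgroups (Dymara & Januszkiewicz, 2002; Ershov & Jaikin-Zapirain, 2010). The first step adapts Theorem 3.2 of Caprace and Kassabov (2023).

**Proof:** Work with complex functions on $G_\ell$. For a subgroup $K$, let $(P_Kf)(\theta)=\mathbb E_{g\in K}f(g\theta)$. This is the orthogonal projection onto the functions invariant under left multiplication by $K$. Write $P_i$ for the projection of $H_i$, and $P_{ij}$ for that of the group generated by $H_i$ and $H_j$. Then $M=P_3P_2P_1$. Let $\tau=\sqrt{2/p}\le1/4$.

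*Step 1: $\|P_iP_j-P_{ij}\|\le\tau$ for $i\ne j$.* By taking adjoints, we may assume that $(i,j)$ is $(1,2)$, $(2,3)$ or $(3,1)$. In each case, an element $g\in H_i$ adds to certain rows an increment $F(u)$, of degree at most two in another row $u$. An element $h\in H_j$ replaces $u$ by $u+\phi(u')$, where neither group changes the row $u'$. Thus $h^{-1}gh$ adds $F(u+\phi(u'))$ to the same rows as $g$ and changes nothing else.

These conjugates compose by adding their increments. They therefore generate a group $U$ that is a vector space over $\mathbb F$ and is normalized by $H_j$.

Every character of $U$ has the form $\chi=\exp(2\pi\sqrt{-1}\,\Lambda/p)$ with $\Lambda$ linear. Extending $\Lambda$ linearly to all increments, we see that for fixed $g$, the value $\Lambda(h^{-1}gh)$ is a polynomial of degree at most two in the coefficients of $h$. If $\chi$ is nontrivial, this polynomial is nonzero for some $g$. By the Schwartz–Zippel lemma, $\chi$ is then trivial on $h^{-1}H_ih$ for at most a fraction $2/p$ of the elements $h\in H_j$.

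Let $B=\mathbb E_{h\in H_j}P_{h^{-1}H_ih}$. On the $\chi$-eigenspace of $U$, the operator $B$ is multiplication by the fraction just considered. Hence $\|B-P_U\|\le2/p$. Since $P_j$ absorbs translations by $H_j$, we have $P_jBP_j=P_jP_iP_j$. Since $H_j$ normalizes $U$, we have $P_jP_UP_j=P_{ij}$. Therefore

$$\|P_iP_j-P_{ij}\|^2=\|P_jP_iP_j-P_{ij}\|=\|P_j(B-P_U)P_j\|\le\tau^2 .$$

*Step 2: a spectral gap.* Let $\bar P_i=I-P_i$ and $\Delta=\bar P_1+\bar P_2+\bar P_3$. The operator $\bar P_i+\bar P_j$ vanishes on the range of $P_{ij}$. On the orthogonal complement, Step 1 and the inequality $\|P+P'\|\le1+\|PP'\|$ for projections give $\bar P_i+\bar P_j\ge(1-\tau)I$. On the whole space, then,

$$(\bar P_i+\bar P_j)^2\ge(1-\tau)(\bar P_i+\bar P_j).$$

Summing over the three pairs gives $\Delta^2+\Delta\ge2(1-\tau)\Delta$, so $\Delta^2\ge\Delta/2$. The kernel of $\Delta$ consists of the constants, because the $H_i$ generate $G_\ell$. Thus $\Delta\ge I/2$ on functions of mean zero.

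*Step 3: the product.* Let $f$ have mean zero, so that $Mf$ does too. We have $\bar P_3Mf=0$ and

$$\bar P_2Mf=\bar P_2(P_3P_2-P_{23})P_1f,$$

$$\bar P_1Mf=\bar P_1P_3(P_2P_1-P_{12})f+\bar P_1(P_3P_1-P_{13})P_{12}f .$$

By Step 1, these have norms at most $\tau\|f\|$ and $2\tau\|f\|$. By Step 2,

$$\tfrac12\|Mf\|^2\le\sum_i\|\bar P_iMf\|^2\le5\tau^2\|f\|^2 .$$

Hence $\|Mf\|^2\le(20/p)\|f\|^2$. □

## Appendix B. Proof of Lemma 3

The first step is a commutator argument like that in Theorem 5 of Bartholdi and Kassabov (2023).

**Proof:** Truncation sends the generators of $G_\ell$ onto those of $G_k$, so we may take $\ell=k$. Let $e=(0,\dots,0,1)\in\mathbb F^k$.

*Step 1: adding functions of one row to another.* The group contains $[x\mathrel{+}=\alpha y]$, $[y\mathrel{+}=\alpha z]$ and $[z\mathrel{+}=\alpha x]$. These generate $\mathrm{SL}_3(\mathbb F)$ acting on the three rows. A permutation of the rows, with a sign on the third row if needed, has determinant one and carries any ordered pair of distinct rows to any other. So for $f:\mathbb F^k\to\mathbb F^k$, whether $[u\mathrel{+}=f(u')]$ belongs to $G_k$ does not depend on the choice of distinct $u,u'\in\{x,y,z\}$.

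Let $\mathcal F$ be the set of $f$ for which it does belong. This set contains $\Phi$ and is closed under addition, so it is a vector space over the prime field $\mathbb F$.

For $\phi\in\Phi$ and $f\in\mathcal F$, conjugating $[x\mathrel{+}=\phi(y)]$ by $[y\mathrel{+}=f(z)]$ shows that $[x\mathrel{+}=\phi(y+f(z))]$ is in $G_k$. The identities

$$J(y+f)-Jy=Jf,\qquad(y+f+f')^2-(y+f)^2-(y+f')^2+y^2=2ff'$$

then show that $\mathcal F$ is closed under delays and entrywise products.

Consequently $\mathcal F$ contains the constant map $e=J^{k-1}\mathbf 1$ and the maps $u\mapsto e\cdot J^{k-j}u=u_je$. Every function $\zeta:\mathbb F^k\to\mathbb F$ is a polynomial in the coordinates, so $\mathcal F$ contains $u\mapsto\zeta(u)e$ for every $\zeta$.

*Step 2: adding functions to the fourth row.* The set $\Psi_k$ is closed under addition, so it is a vector space. Conjugation shows that if it contains $\psi$, then it contains $w\mapsto\psi(gw)$ for every $g\in G_k$.

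Conjugate $[a\mathrel{+}=y]$ by $[y\mathrel{+}=\zeta(z)e]$, and compose with the inverse of $[a\mathrel{+}=y]$. The result is $[a\mathrel{+}=\zeta(z)e]$. Thus every function $\zeta(z)$ lies in $\Psi_k$.

Write $\nabla\zeta(u)=\zeta(u+e)-\zeta(u)$, and let $1_{u_0}$ be the indicator of a row $u_0$. Composing $\zeta(z)$ with $[z\mathrel{+}=1_{y_0}(y)e]$ and subtracting $\zeta(z)$ gives $1_{y_0}(y)\nabla\zeta(z)$. By linearity, $\Psi_k$ contains $\zeta'(y)\nabla\zeta(z)$ for all $\zeta$ and $\zeta'$. Repeating the argument with $[y\mathrel{+}=1_{x_0}(x)e]$ shows that it contains all products

$$\zeta''(x)\,\nabla\zeta'(y)\,\nabla\zeta(z).$$

The kernel of $\nabla$ has dimension $p^{k-1}$, so its image has dimension $p^k-p^{k-1}$. These products therefore span a space of dimension $p^k(p^k-p^{k-1})^2\ge(1-2/p)m^k$. □
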